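# Schrödinger bridges with jumps at high frequency: sharp limits on learning the jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger bridge with jumps of De Marco, Pham and Zanni reproduces the law of a time series on its observation grid. We ask whether the jumps it generates are those of the data as the grid is refined, and how much can be gained by changing the jump part of the reference. The data are $d$-dimensional Itô processes with càdlàg coefficients and finitely many jumps. The Brownian part of the reference is fixed and non-degenerate, and the bridge is solved exactly.

Let $\kappa_J$ and $\kappa_P$ be the critical ratios of data variance to reference variance below which the jumps, respectively the paths, are recovered in law. For a fixed reference with Gaussian jumps, $\kappa_J=1+d/2$ and $\kappa_P=\infty$. We prove that every fixed reference with an almost everywhere positive jump density satisfies
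$$\frac{1+d/2}{\kappa_J}+\frac1{\kappa_P}\ge 1 .$$
In this class $\kappa_J$ never exceeds $2+d/2$, and any gain over Gaussian jumps destroys tightness for some Brownian data. The inequality extends to arbitrary grid-dependent jump parameters, with a correction given by an entropy cost, and it is attained at every finite level of this cost. A jump distribution on the dyadic rationals, whose cost is infinite, recovers the jumps at every volatility.

## 1 Introduction

**Generative models with jumps.** A Schrödinger bridge turns the law of a time series into a continuous-time process. Among all path measures with the prescribed joint law at the observation dates, it selects the closest one to a reference in relative entropy. Hamdouche, Henry-Labordère and Pham [8] built a generator on this idea with a Brownian reference. De Marco, Pham and Zanni [4] added a compound Poisson process to the reference, identified the optimal drift and jump intensity, and simulated the optimal process with Gaussian reference jumps. They leave two issues open: the benefit of other references, and the fidelity of the generated jump times.

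These issues are linked. At the observation dates, the exact solution has the target law whatever the reference. The reference decides what happens between the dates, and in particular which increments are realized by jumps. As the grid is refined, two things can go wrong:

- The bridge may realize a large diffusive increment by a small *phantom jump*. This corrupts the jump times but is invisible in the Skorokhod topology.
- It may realize the increment by two large, nearly opposite jumps. Such a *spike* destroys the convergence of the paths.

We show that suppressing the first error produces the second, and we determine the exact trade-off.

**The reference in bridge models.** Pfohl, Großmann and Jahn [12] proved that, for locally Gaussian data, bridge matching recovers the drift and diffusion only if the bridge noise equals the true volatility. Bocchi [3] and Alouadi et al. [1] adapt the volatility of the bridge to the data, and Mazhar and Pham [11] obtain minimax bounds for drift estimation on a fixed grid. These works concern continuous references. We know of no earlier result on the high-frequency limit of the bridge of [4].

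**Jump detection and Lévy bridges.** Mancini [10] detects jumps by comparing increments with the Brownian modulus of continuity. In dimension one, the optimal threshold is asymptotic to $(3\sigma^2\Delta\log\frac1\Delta)^{1/2}$ for the number of misclassifications [6], and to $(2\sigma^2\Delta\log\frac1\Delta)^{1/2}$ for the estimation of integrated variance [5]. The ratio $3/2$ that we find for Gaussian jumps is the one these two levels suggest.

Two further ideas come from earlier work. Densities that vanish at the origin are used by Johnson and Rossell [9] to reduce false positives in Bayesian tests, and our optimal references have this form. That a short Lévy bridge leaves an interval through two opposite jumps was shown by Figueroa-López and Tankov [7], for a fixed process and a fixed non-zero endpoint. We need estimates at endpoints of size $(\Delta\log\frac1\Delta)^{1/2}$, for references that may be singular and may change with $\Delta$.

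**Our contributions and organization of the paper.** The Brownian part of the reference is fixed throughout, and the data are Itô processes with finitely many jumps. We prove three results.

- First, we give a lower bound for all choices of the jump intensity and distribution, including those that depend on the grid. If $\kappa_J>1$ and the entropy cost $q$ of Section 2 is finite, then
$$\kappa_J\Big(1-\frac1{\kappa_P}\Big)\le 1+\frac d2+2q .$$
Every fixed reference with an almost everywhere positive jump density has $q=0$.
- Second, we show that the bound is attained along its whole frontier, for every finite $q$. The Gaussian choice of [4] is the endpoint $(\kappa_J,\kappa_P,q)=(1+d/2,\infty,0)$. At zero cost and in dimension one, its critical ratio $3/2$ can be raised to $5/2$ and no further.
- Third, for jump distributions with full support and a local domination property, we compute $\kappa_J$ from the local dimensions of their convolution powers. This yields a purely atomic reference with $\kappa_J=\infty$.

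Section 2 formulates the problem and Section 3 proves the lower bound. Section 4 computes $\kappa_J$. Section 5 constructs the optimal references and treats the Gaussian and atomic cases. Appendix A contains an entropy estimate.

## 2 Setting and problem formulation

We work on $[0,1]$ with the grid $t_i=i\Delta$, where $\Delta=1/N$ and $N\ge2$. We call $(t_i,t_{i+1}]$ a *cell*, and write $\Delta_ix=x_{t_{i+1}}-x_{t_i}$. The space of càdlàg paths carries the Skorokhod $J_1$ topology, and $n(x)$ is the number of jumps of $x$. We denote by $g_t$ the density of $\mathcal N(0,tI_d)$, and set $\phi=g_1$ and $r_N=\sqrt\Delta\,\log N$. The constants $c,C>0$ do not depend on $N$.

**References.** As in [4], the reference $\mathbb P^0_N$ is the law of $\sigma W$ plus an independent compound Poisson process. The latter has intensity $\lambda_N>0$ and jump distribution $\nu_N$, with $\nu_N(\{0\})=0$. The matrix $\sigma$ is invertible and does not depend on $N$. Multiplying all processes by $\sigma^{-1}$, we assume that $\sigma=I_d$. We call the sequence $(\lambda_N,\nu_N)_N$ a *scheme*, and we speak of a *fixed reference* when it is constant.

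**Data.** Let $\mathcal D$ be the class of processes
$$Y_t=Y^c_t+\sum_{j=1}^{n(Y)}\xi_j\mathbf 1_{\{\tau_j\le t\}},\qquad Y_t^c=\int_0^t b_s\,ds+\int_0^t\eta_s\,dB_s .$$
Here $B$ is a Brownian motion of any dimension, and $b,\eta$ are adapted and càdlàg. The number of jumps is finite, $0<\tau_1<\dots<\tau_{n(Y)}<1$, and $\xi_j\neq0$. Nothing else is assumed about the jumps. The *variance ratio* of $Y$ is the finite random variable
$$R(Y)=\sup_{t<1}\|\eta_t\eta_t^{\intercal}\|_{\rm op}.$$
In dimension one and in the original units, it is the peak spot variance divided by $\sigma^2$.

**The bridge.** Let $\mu_N$ and $\mu_N^0$ be the laws of the grid values under the data and under $\mathbb P_N^0$. Suppose that $H(\mu_N|\mu^0_N)<\infty$. By [4, Theorem 3.1], the unique minimizer of $H(\cdot|\mathbb P^0_N)$ among path measures with grid law $\mu_N$ has density $\frac{d\mu_N}{d\mu_N^0}(X_{t_1},\dots,X_{t_N})$, and the minimum is $H(\mu_N|\mu_N^0)$.

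The minimizer is therefore the law of the process $X^N$ obtained as follows. Given $Y$, join the points $Y_{t_i}$ by independent bridges of the reference. We use this definition also when the entropy is infinite. All our counterexamples to the lower bound's conclusion on tightness use Brownian data, for which it is finite.

The reference has density $f_t=e^{-\lambda_Nt}F_t$ at time $t$, where
$$F_t=g_t+J_t,\qquad J_t=\sum_{k\ge1}\frac{(\lambda_Nt)^k}{k!}\,\nu_N^{*k}*g_t .$$
Let $\mathbb P_y$ be the law of the bridge over one cell with increment $y$. The number $K$ and the sum $S$ of its jumps satisfy
$$\mathbb P_y(K=k,\,S\in dz)=\frac{(\lambda_N\Delta)^k}{k!}\,\frac{g_\Delta(y-z)}{F_\Delta(y)}\,\nu_N^{*k}(dz).\tag{2.1}$$
Given the jumps, its continuous part is a Brownian bridge from $0$ to $y-S$. We set
$$p_N(y)=\mathbb P_y(K\ge1)=J_\Delta(y)/F_\Delta(y).$$
The displacement of the bridge at the middle of the cell has density
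$$z\mapsto F_{\Delta/2}(z)F_{\Delta/2}(y-z)/F_\Delta(y).\tag{2.2}$$

**Critical ratios.** A scheme *learns the paths* of $Y$ if $X^N\to Y$ in law. It *learns the jumps* of $Y$ if $(X^N,n(X^N))\to(Y,n(Y))$ in law. The second property implies the joint convergence in law of all jump times and sizes.

Let $\kappa_P$ be the supremum of the $\kappa\geq 0$ such that the scheme learns the paths of every $Y\in\mathcal D$ with $R(Y)\le\kappa$ almost surely. Define $\kappa_J$ in the same way for the jumps, with $\sup\emptyset=0$. Then $\kappa_J\le\kappa_P$.

**Cost.** A reference can avoid phantom jumps by making all jumps very unlikely, but it then lies far from data that do jump. We measure this on a single benchmark $\bar Y$, a standard Brownian motion plus a compound Poisson process with intensity $1$ and jump density $\phi$. Let $\bar\mu_N$ be its grid law, and set
$$E_N=H(\mathrm{Law}(\bar Y)\,|\,\mathbb P_N^0),\qquad V_N=H(\bar\mu_N|\mu_N^0)\le E_N .$$
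In the control formulation of [4], $E_N$ is the energy of the true dynamics and $V_N$ is the optimal value.

Let $m_N$ be the density of the absolutely continuous part of $\lambda_N\nu_N$. The entropy formula for Poisson random measures gives
$$E_N=\lambda_N-1+\int\phi\log\frac{\phi}{m_N}\ \ge\ \int\Big(\phi\log\frac\phi{m_N}-\phi+m_N\Big).\tag{2.3}$$
The *cost* of the scheme is
$$q=\min(q_E,\,2q_V),\qquad q_E=\liminf_N\frac{E_N}{\log N},\qquad q_V=\liminf_N\frac{V_N}{\log N}.$$
The term $q_V$ makes the cost informative for singular jump distributions, for which $E_N=\infty$.

**Reference design problem.** For a given cost $q$, how large can $\kappa_J$ and $\kappa_P$ be?

## 3 A lower bound for all references

**Theorem 3.1.** *Consider any scheme with $q<\infty$, and let $\kappa_1,\kappa_2>1$ satisfy*
$$\kappa_1(1-1/\kappa_2)>1+d/2+2q .$$
*Suppose that $\mathbb P(n(X^N)=0)\to1$ for the data $Y=\sqrt{\kappa_1}B$, where $B$ is a standard $d$-dimensional Brownian motion. Then, for the data $Y=\sqrt{\kappa_2}B$, the laws of $X^N$ are not tight.*

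*Consequently, every scheme with $q<\infty$ and $\kappa_J>1$ satisfies*
$$\kappa_J\Big(1-\frac1{\kappa_P}\Big)\le1+\frac d2+2q,\qquad\text{and hence}\qquad \kappa_J\le2+\frac d2+2q.\tag{3.1}$$

*Proof.* The first inequality in (3.1) follows from the first assertion by letting $\kappa_1\uparrow\kappa_J$ and $\kappa_2\uparrow\kappa_P$. The second then follows from $\kappa_P\ge\kappa_J$. We prove the first assertion.

*Step 1: choice of the parameters.* For $\delta\in(0,1)$, let
$$A=\{\delta\le|z|\le1/\delta\},\qquad A'=\{\delta/2\le|z|\le2/\delta\},\qquad \phi(A)=\int_A\phi .$$
Choose $s\in(0,\kappa_1)$, $\delta$ and $\varepsilon>0$ such that
$$s(1-1/\kappa_2)>1+d/2+2q',\qquad q':=(q+\varepsilon)/\phi(A).\tag{3.2}$$
For Brownian data the cells are independent and identically distributed. The hypothesis thus reads $(1-\int p_Ng_{\kappa_1\Delta})^N\to1$, that is,
$$\int p_N\,g_{\kappa_1\Delta}=o(\Delta).\tag{3.3}$$
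Set $U_t=\log_+(\Delta/F_t)$. In the next two steps we show that, along a subsequence,
$$\int_{A'}U_{\Delta/2}\,\phi\le(q+\varepsilon)\log N.\tag{3.4}$$

*Step 2: proof of (3.4) when $q=q_E$.* Take a subsequence along which $E_N/\log N\to q$. The last integrand in (2.3) is non-negative. On $\{m_N<1\}$ it is at least $\phi\log(1/m_N)-\phi(1+|\log\phi|)$. Hence
$$\int\phi\log_+(1/m_N)\le E_N+C.$$
Let $u$ be the uniform density on the centered ball of radius $\sqrt\Delta$. Then $F_{\Delta/2}\ge\frac\Delta2m_N*g_{\Delta/2}\ge c\Delta\,m_N*u$. Since $x\mapsto\log_+(1/x)$ is convex,
$$U_{\Delta/2}\le C+\big(\log_+(1/m_N)\big)*u .$$
As $A'$ is compact, $(\phi\mathbf 1_{A'})*u\le(1+o(1))\phi$ uniformly. This gives (3.4).

*Step 3: proof of (3.4) when $q=2q_V$.* Take a subsequence along which $V_N/\log N\to q_V$. Let $\bar f$ be the density of $\bar Y_\Delta$, so that $\Delta V_N=H(\bar f|f_\Delta)$.

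We first bound the intensity. Since $g_\Delta\le\kappa_1^{d/2}g_{\kappa_1\Delta}$, (3.3) gives $\pi_N:=\int p_Ng_\Delta=o(\Delta)$. On $G=\{p_N\le1/2\}$ we have $J_\Delta\le2p_Ng_\Delta$. Therefore, for large $N$,
$$\int_Gf_\Delta\le e^{-\lambda_N\Delta}(1+2\pi_N),\qquad\int_{G^c}\bar f\le2\pi_N+\Delta\le2\Delta .$$
The binary entropy of $2\Delta$ is $O(\Delta\log N)$. The data processing inequality for the partition $\{G,G^c\}$ then yields
$$\Delta V_N\ge\tfrac12(\lambda_N\Delta-2\pi_N)-O(\Delta\log N).$$
Thus $\lambda_N=O(\log N)$.

Next we bound $U_\Delta$. Apply the variational inequality $H(\bar f|f_\Delta)\ge\int\psi\bar f-\int(e^\psi-1)f_\Delta$ to the bounded function $\psi=\mathbf 1_{A'}U_\Delta$. We have $(e^\psi-1)f_\Delta\le\Delta\mathbf 1_{A'}$ and $\bar f\ge e^{-\Delta}\Delta\, g_{1+\Delta}\ge(1-o(1))\Delta\phi$. Hence
$$\int_{A'}U_\Delta\,\phi\le(1+o(1))(V_N+|A'|).\tag{3.5}$$

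It remains to pass from $\Delta$ to $\Delta/2$. For $L\ge2$, let $\theta=(L-1)/(2L-1)$, so that $\theta<1/2$ and $2\theta+(1-\theta)/L=1$. Then
$$g_\Delta\le L^{d/2}g_{\Delta/2}^{\theta}\,g_{L\Delta}^{1-\theta},\qquad \Delta\le(\Delta/2)^\theta(L\Delta)^{1-\theta}.$$
Hölder's inequality for the measure $\sum_{k\geq0}\lambda_N^k\nu_N^{*k}/k!$, viewed on pairs $(k,z)$, gives $F_\Delta\le L^{d/2}F_{\Delta/2}^\theta F_{L\Delta}^{1-\theta}$. It follows that
$$\theta\,U_{\Delta/2}\le\tfrac d2\log L+U_\Delta+\log(1+F_{L\Delta}/\Delta).$$
Moreover,
$$\int_{A'}F_{L\Delta}\le\int_{A'}g_{L\Delta}+e^{\lambda_NL\Delta}-1=O(\Delta\log N).$$
By Jensen's inequality, the integral of $\log(1+F_{L\Delta}/\Delta)$ against $\phi\mathbf 1_{A'}$ is $O(\log\log N)$. Together with (3.5), this bounds the left side of (3.4) by $(q_V/\theta+o(1))\log N$. Taking $L$ large proves (3.4).

*Step 4: the weight of a spike.* From now on, $N$ runs along the subsequence. Let
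$$I(y)=\int_AF_{\Delta/2}(z)F_{\Delta/2}(y-z)\,dz .$$
For $|y|\le r_N$ and $z\in A$, we have $y-z\in A'$ for large $N$, and $\phi(z)\le(1+o(1))\phi(y-z)$ uniformly. We use $F_{\Delta/2}\ge\Delta e^{-U_{\Delta/2}}$, the bound $\phi\le1$, Jensen's inequality and (3.4). Uniformly in $|y|\le r_N$, they give
$$I(y)\ge\Delta^2\phi(A)\exp\Big(-\frac1{\phi(A)}\int_A\big[U_{\Delta/2}(z)+U_{\Delta/2}(y-z)\big]\phi(z)\,dz\Big)\ge N^{-2-2q'-o(1)} .\tag{3.6}$$

*Step 5: spikes occur.* Consider the shell
$$\Sigma=\{y:\ s\log N\le|y|^2/(2\Delta)\le s\log N+1\}.$$
It has volume $N^{-d/2+o(1)}$, and it lies in $\{|y|\le r_N\}$ for large $N$. On $\Sigma$ we have $g_{\kappa_1\Delta}\ge cN^{d/2-s/\kappa_1}$. By (3.3), the fraction of $\Sigma$ on which $p_N>1/2$ is at most $N^{s/\kappa_1-1+o(1)}$, which tends to zero. So the set $\Sigma'=\Sigma\cap\{p_N\le1/2\}$ also has volume $N^{-d/2+o(1)}$, and $F_\Delta\le2g_\Delta$ on it.

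Now take the data $\sqrt{\kappa_2}B$. Say that a cell has a spike if its increment lies in $\Sigma'$ and its midpoint displacement lies in $A$. By (2.2) and (3.6), this has probability at least
$$\int_{\Sigma'}\frac{g_{\kappa_2\Delta}(y)}{2g_\Delta(y)}\,I(y)\,dy\ \ge\ N^{\,s(1-1/\kappa_2)-d/2-2-2q'-o(1)} .$$
By (3.2), this is much larger than $1/N$. The cells are independent, so some cell has a spike with probability tending to one. In that event $w''(X^N,\Delta)\ge\delta/2$, where
$$w''(x,h)=\sup_{u_1\le u_2\le u_3\le u_1+h}\ \min(|x_{u_2}-x_{u_1}|,|x_{u_3}-x_{u_2}|).$$
Tightness would require $\lim_{h\to0}\limsup_N\mathbb P(w''(X^N,h)\ge\delta/2)=0$; see [2, Sections 12 and 13]. This completes the proof. ∎

The next statement is proved in Appendix A.

**Proposition 3.2.** *A fixed reference whose jump distribution has an almost everywhere positive density has $q=0$.*

For such a reference, (3.1) is the inequality stated in the abstract, which is trivial when $\kappa_J\le1$.

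## 4 The critical ratio of a jump distribution

In this section $\nu_N=\nu$ and $\lambda_N=\lambda N^{-a}$, with $\lambda>0$ and $a\ge0$.

**Assumption 1.** The measure $\nu$ has full support. For every compact set $\mathcal C\subset\mathbb R^d\setminus\{0\}$, there is an $M$ such that $\nu^{*k}\le M^k\nu$ on $\mathcal C$ for all $k\ge1$.

This holds if $\nu$ has a bounded density which is continuous and positive away from the origin, because the density of $\nu^{*k}$ has the same upper bound. Define the lower local dimensions
$$D_k=\liminf_{r\to0}\frac{\log\nu^{*k}(0<|z|\le r)}{\log r}\in[0,\infty].$$

**Theorem 4.1.** *Under Assumption 1,*
$$\kappa_J=\kappa^*:=\inf_{k\ge1}\Big\{k(1+a)+\frac{D_k}2\Big\}.$$
*Moreover, for every $Y\in\mathcal D$, we have $(X^N,n(X^N))\to(Y,n(Y))$ in probability on the event $\{R(Y)<\kappa^*\}$.*

The proof uses two lemmas.

**Lemma 4.2.** *Let $Y\in\mathcal D$ and $0\le\kappa<\kappa'$. Let $\psi_N\ge0$ satisfy*
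$$\psi_N(y)\le o(\Delta)\,e^{|y|^2/(2\kappa'\Delta)}\quad\text{uniformly in }|y|\le r_N.$$
*Then $\sum_i\psi_N(\Delta_iY^c)\to0$ in probability on $\{R(Y)\le\kappa\}$.*

*Proof.* It suffices to work on $\{R(Y)\le\kappa,\ \sup|b|\le L\}$ for fixed $L$. Truncating $b$ and $\eta$ does not change $Y^c$ on this event, so we may assume that these bounds always hold.

Let $M=\int\eta\,dB$. The exponential supermartingale gives $\mathbb Ee^{u\cdot\Delta_iM}\le e^{\kappa\Delta|u|^2/2}$. For $\kappa''\in(\kappa,\kappa')$, integrate this in $u$ against $\mathcal N(0,I_d/(\kappa''\Delta))$ to get
$$\mathbb Ee^{|\Delta_iM|^2/(2\kappa''\Delta)}\le(1-\kappa/\kappa'')^{-d/2}.$$
Since $|\Delta_iY^c-\Delta_iM|\le L\Delta$, we obtain $\mathbb Ee^{|\Delta_iY^c|^2/(2\kappa'\Delta)}\le C$. By Markov's inequality, $\max_i|\Delta_iY^c|\le r_N$ with probability tending to one. On that event, the sum is bounded by a variable whose expectation is $o(1)$. ∎

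**Lemma 4.3.** *Let Assumption 1 hold and let $Y\in\mathcal D$.*

*(i) With probability tending to one, every cell containing a jump of $Y$ contains exactly one jump of $X^N$.*

*(ii) Let $\mathcal E$ be an event determined by the data. If $\sum_i\mathbb P_{\Delta_iY^c}(K\ge2)\to0$ in probability on $\mathcal E$, then $X^N\to Y$ in probability on $\mathcal E$.*

*Proof.* Fix $\delta,L>0$. Full support and compactness give $\inf_{|y|\le L}\nu(|z-y|\le\delta/2)>0$. Keeping only the term $k=1$ in $F_\Delta$, we deduce from (2.1) that
$$\sup_{|y|\le L}\mathbb P_y(|y-S|>\delta)\le CN^{1+a}e^{-3\delta^2N/8}.\tag{4.1}$$

(i) We argue conditionally on $Y$. The increment $y_N$ of the cell containing $\tau_j$ tends to $\xi_j$. Let $\mathcal C$ be the closed ball with center $\xi_j$ and radius $|\xi_j|/2$. By (4.1), $\mathbb P_{y_N}(S\in\mathcal C)\to1$, and $S\in\mathcal C$ excludes $K=0$. By (2.1) and Assumption 1,
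$$\mathbb P_{y_N}(K\ge2,\,S\in\mathcal C)\le\sum_{k\ge2}\frac{(\lambda_N\Delta)^{k-1}M^k}{k!}\;\mathbb P_{y_N}(K=1,\,S\in\mathcal C)\to0 .$$

(ii) A Brownian bridge from $0$ to $0$ over one cell exceeds $\delta$ in norm with probability at most $2de^{-2\delta^2N/d}$. Combine this with (4.1), a union bound and (i). Outside an event of vanishing probability, the following hold on $\mathcal E$:

- in every cell, the continuous part of the bridge is bounded by $2\delta$;
- no cell contains two jumps of $X^N$.

Let $s_i$ be the jump time of $X^N$ in cell $i$, or the midpoint if there is none. Let $Z^N$ be the path that, in cell $i$, equals $Y_{t_i}$ before $s_i$ and $Y_{t_{i+1}}$ from $s_i$ on. Then $\sup|X^N-Z^N|\le4\delta$.

For large $N$, the times $\tau_j$ lie in distinct cells $i(j)$. Let $\vartheta$ be the piecewise linear time change that sends each $s_{i(j)}$ to $\tau_j$. Then $\sup_t|\vartheta(t)-t|\le\Delta$, and
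$$\sup|Z^N-Y\circ\vartheta|\le\sup_{|t-t'|\le2\Delta}|Y^c_t-Y^c_{t'}|\to0.$$
As $\delta$ is arbitrary, (ii) follows. ∎

*Proof of Theorem 4.1.*

*Step 1: no phantom jumps below $\kappa^*$.* Let $\kappa<\kappa^*$, and set
$$w_N=\sum_{k\ge1}\frac{(\lambda_N\Delta)^k}{k!}\,\nu^{*k}(0<|z|\le3r_N).$$
We always have $w_N=o(\Delta)$. We also have $w_N=o(\Delta^{\kappa'})$ for every $\kappa'<\kappa^*$. Indeed, the terms with $k>\kappa'$ have negligible sum, and each of the finitely many others is $o(\Delta^{\kappa'})$ by the definition of $D_k$. We can therefore choose $\kappa'>\kappa$ with $\kappa'\ge1$ and $w_N=o(\Delta^{\kappa'})$.

For $|y|\le r_N$, the ratio $J_\Delta(y)/g_\Delta(y)$ is the integral of $g_\Delta(y-z)/g_\Delta(y)$ against $\sum_{k\ge1}(\lambda_N\Delta)^k\nu^{*k}(dz)/k!$. We split this integral in three.

- At $z=0$ the integrand is $1$. Only $k\ge2$ contributes, which gives $O(\Delta^2)$.
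- For $|z|>3r_N$ the integrand is at most $e^{-\frac32\log^2N}=O(\Delta^2)$.
- Elsewhere it is at most $e^{|y|^2/(2\Delta)}$.

Since $p_N\le\min(1,J_\Delta/g_\Delta)$ and $\min(1,x)\le x^{1/\kappa'}$, we get
$$p_N(y)\le C\Delta^2+w_N^{1/\kappa'}e^{|y|^2/(2\kappa'\Delta)}.$$
By Lemma 4.2, $\sum_ip_N(\Delta_iY^c)\to0$ in probability on $\{R(Y)\le\kappa\}$. On this event, with probability tending to one, $X^N$ has no jump in the cells where $Y$ has none. Lemma 4.3 then gives the convergence of $(X^N,n(X^N))$. Letting $\kappa\uparrow\kappa^*$ proves the last assertion, and shows that $\kappa_J\ge\kappa^*$.

*Step 2: phantom jumps above $\kappa^*$.* Let $\kappa>\kappa^*$ and $Y=\sqrt\kappa B$. Choose $k\geq 1$, $\alpha>D_k$, $s<\kappa$ and $\rho\in(0,1)$ such that
$$k(1+a)+\alpha/2<\rho^2s .$$
There are arbitrarily small $r$ with $\nu^{*k}(\rho r<|z|\le r)\ge r^\alpha$. Otherwise, summing over the radii $\rho^jr$ would give $D_k\ge\alpha$.

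Along such radii, choose $N$ with $2s\Delta\log N\sim r^2$. The annulus is covered by $O((\log N)^{d/2})$ balls of radius $\sqrt\Delta$ centered in it. One of them, say $\mathcal B$, has $\nu^{*k}(\mathcal B)\ge N^{-\alpha/2-o(1)}$. For $y\in\mathcal B$,
$$J_\Delta(y)\ge N^{d/2-k(1+a)-\alpha/2-o(1)},\qquad g_\Delta(y)\le N^{d/2-\rho^2s+o(1)} .$$
Hence $p_N\ge1/2$ on $\mathcal B$ for large $N$. Also $\int_{\mathcal B}g_{\kappa\Delta}\ge N^{-s/\kappa-o(1)}$. Therefore $N\int p_Ng_{\kappa\Delta}\to\infty$, and $\mathbb P(n(X^N)=0)\to0$ along this subsequence. Thus $\kappa_J\le\kappa^*$. ∎

**Remark 4.1.** The term $k=2$ explains the barrier $2+d/2$. If $\nu$ has an almost everywhere positive density $v$, then $v*v\ge(v\wedge1)*(v\wedge1)$, and the right side is continuous and positive. So $v*v$ is bounded below on compact sets, and $D_2\le d$ however fast $v$ vanishes at the origin.

## 5 Optimal references and examples

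### 5.1 The lower bound is attained

Let $\varphi$ be any non-degenerate Gaussian density. For $\beta\ge0$, let $\nu_\beta$ be the probability measure with density $v_\beta(z)\propto|z|^\beta\varphi(z)$.

**Theorem 5.1.** *Let $a\ge0$ and $0\le\beta\le2+2a$. The scheme $(\lambda N^{-a},\nu_\beta)$ has $q_E=a$ and*
$$\kappa_J=1+a+\frac{d+\beta}2,\qquad\kappa_P=\begin{cases}\infty&\text{if }\beta\le2a,\\[2pt] \dfrac{2\kappa_J}{\beta-2a}&\text{if }\beta>2a.\end{cases}$$
*For every $Y\in\mathcal D$, we have $X^N\to Y$ in probability on $\{R(Y)<\kappa_P\}$. If $\beta\ge2a$, then $q=a$ and the first inequality in (3.1) is an equality.*

As $\beta$ runs through $[2a,2+2a]$, the ratio $\kappa_J$ runs through $[1+d/2+2a,\ 2+d/2+2a]$. This is the whole frontier of (3.1) at cost $a$.

*Proof.*

*Step 1: the cost and the jumps.* By (2.3), $E_N=a\log N+O(1)$. Assumption 1 holds and $D_1=d+\beta$. For $k\ge2$ we have $D_k\ge d$, because the density of $\nu_\beta^{*k}$ is bounded. Since $\beta\le2+2a$, the infimum in Theorem 4.1 is attained at $k=1$.

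*Step 2: the paths.* Let $\bar\kappa$ be the claimed value of $\kappa_P$, and note that $\bar\kappa\ge\kappa_J>1$. Given $\kappa<\bar\kappa$, choose $\kappa'\in(\max(\kappa,1),\bar\kappa)$.

Let $|y|\le r_N$. With probability bounded below, $w\sim\mathcal N(0,\Delta I_d)$ satisfies $w\cdot y\ge0$ and $\sqrt\Delta\le|w|\le2\sqrt\Delta$, in which case $|y+w|\ge\sqrt\Delta$. Hence $v_\beta*g_\Delta(y)\ge c\Delta^{\beta/2}$, and
$$F_\Delta(y)\ge c\Delta^{-d/2}\big(e^{-|y|^2/(2\Delta)}+\Delta^{\kappa_J}\big)\ge c\,\Delta^{-d/2+\kappa_J(1-1/\kappa')}e^{-|y|^2/(2\kappa'\Delta)} .$$
The terms $k\ge2$ of $J_\Delta$ sum to at most $C\Delta^{2+2a}$. Therefore
$$\mathbb P_y(K\ge2)\le C\,\Delta^{1+a-\beta/2+\kappa_J/\kappa'}\,e^{|y|^2/(2\kappa'\Delta)} .$$
The exponent of $\Delta$ exceeds $1$, because $\kappa'<\bar\kappa$. Lemmas 4.2 and 4.3 give the convergence on $\{R(Y)\le\kappa\}$. Hence $\kappa_P\ge\bar\kappa$, which settles the value of $\kappa_P$ when $\beta\le2a$.

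*Step 3: equality.* For $\beta\ge2a$, Theorem 3.1 and $q\le q_E=a$ give
$$1+\frac d2+2a=\kappa_J\Big(1-\frac1{\bar\kappa}\Big)\le\kappa_J\Big(1-\frac1{\kappa_P}\Big)\le1+\frac d2+2q\le1+\frac d2+2a .$$
Thus $\kappa_P=\bar\kappa$ and $q=a$. ∎

In dimension one, the fixed references of this family have the following critical ratios.

| Jump density | $\kappa_J$ | $\kappa_P$ |
|---|---|---|
| Gaussian, as in [4] | $3/2$ | $\infty$ |
| proportional to $\lvert z\rvert\varphi(z)$ | $2$ | $4$ |
| proportional to $z^2\varphi(z)$ | $5/2$ | $5/2$ |

At zero cost, the Gaussian choice cannot be improved in one ratio without a loss in the other. This changes when the intensity decays as $N^{-a}$. Gaussian jumps then give $\kappa_J=1+d/2+a$. The choice $\beta=2a$ gives $\kappa_J=1+d/2+2a$, with the same $q_E$ and still with $\kappa_P=\infty$.

### 5.2 Gaussian jumps and stochastic volatility

The failure above the critical ratio is not confined to Brownian data. It occurs as soon as the spot variance exceeds the critical level at some time.

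**Proposition 5.2.** *Consider a fixed reference with an almost everywhere positive jump density $v$. Let $k=1$ if $v$ is bounded below near the origin, and $k=2$ otherwise. For every $Y\in\mathcal D$, we have $n(X^N)\to\infty$ in probability on $\{R(Y)>k+d/2\}$.*

*Proof.* By right-continuity of $\eta$, the event $\{R(Y)>k+d/2\}$ is covered by countably many events of the form
$$\mathcal E=\{\kappa\le|\eta_t^\intercal e|^2\le L\ \text{ for all }t\in[u_1,u_2]\},$$
where $|e|=1$, $u_1<u_2$ and $\kappa>k+d/2$. We fix one of them, and choose $k+d/2<s<s'<\kappa$.

By Remark 4.1 in the case $k=2$, and directly in the case $k=1$, there is a $\delta>0$ such that $J_\Delta(y)\ge c\Delta^k$ for $|y|\le\delta$. For large $N$, it follows that $p_N(y)\ge1/2$ whenever $2s\Delta\log N\le|y|^2\le\delta^2$. Given $Y$, the cells are independent. So it suffices to show that the number of increments of $Y$ in this range tends to infinity in probability on $\mathcal E$.

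Let $M=\int\zeta\cdot dB$, where $\zeta_t=\eta_t^\intercal e$ if $|\eta_t^\intercal e|^2\in[\kappa,L]$, and $\zeta_t$ is a fixed vector of norm $\sqrt\kappa$ otherwise. On $\mathcal E$, the increments of $M$ and of $e\cdot\int\eta\,dB$ agree on $[u_1,u_2]$. The drift contributes $O(\Delta)$ to each increment, only finitely many cells contain a jump of $Y$, and $\max_i|\Delta_iY^c|\to0$. It therefore suffices to count the cells in $[u_1,u_2]$ with $\Delta_iM\ge(2s'\Delta\log N)^{1/2}$.

Let $\varrho\le t_{i+1}$ be the time at which the bracket of $M-M_{t_i}$ reaches $\kappa\Delta$. By the Dambis–Dubins–Schwarz theorem [13, Chapter V], $M_\varrho-M_{t_i}$ has law $\mathcal N(0,\kappa\Delta)$ given $\mathcal F_{t_i}$. By Chebyshev's inequality, $M_{t_{i+1}}-M_\varrho\ge-\sqrt{2L\Delta}$ with probability at least $1/2$ given $\mathcal F_\varrho$.

Each cell is thus counted with conditional probability at least $N^{-s'/\kappa-o(1)}$ given the past. The count dominates a binomial variable whose mean tends to infinity. ∎

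**Corollary 5.3.** *Consider a fixed reference with non-degenerate Gaussian jumps, and let $Y\in\mathcal D$. Then $X^N\to Y$ in probability. Moreover, in probability,*
$$n(X^N)\to n(Y)\ \text{ on }\{R(Y)<1+d/2\},\qquad n(X^N)\to\infty\ \text{ on }\{R(Y)>1+d/2\}.$$

*Proof.* Combine Theorem 4.1, Theorem 5.1 with $a=\beta=0$, and Proposition 5.2. ∎

Below the critical ratio, the bridge of [4] therefore does recover the jump times, although it was not designed to. On the other hand, the variance of the Heston model exceeds every level with positive probability. By Proposition 5.2, no fixed reference with an almost everywhere positive jump density learns the jumps of that model, or of its extensions with finitely many price jumps.

**Remark 5.1 (The Merton test of [4]).** In [4, Section 7.1] the data have volatility $2$, and two calibrations are compared. Case (i) has $\sigma=2$, hence ratio $1$, and it learns the jumps. Case (ii) is the one selected by the discriminative score. It has $\sigma=1$, hence ratio $4$, and its number of jumps diverges when the grid is refined with the parameters held fixed.

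The effect is already visible on the grid $\Delta=1/252$ used there. In case (ii), where the intensity is $70$ and the jumps are standard Gaussian, formula (2.1) gives a jump probability above $1/2$ for every increment of absolute size at least $0.18$. About $15\%$ of the purely diffusive increments are that large, whereas about $4\%$ of the cells contain a true jump.

### 5.3 A singular reference that learns all the jumps

One might expect the barrier to hold for every fixed reference with full support. The next example shows that it does not.

Let $\mathbb D$ be the set of non-zero vectors with dyadic rational coordinates. For $z\in\mathbb D$, let $\ell(z)=\min\{j\ge0:2^jz\in\mathbb Z^d\}$. Define
$$\nu(\{z\})=c_0\,e^{-\ell(z)^2-|z|},\qquad z\in\mathbb D .$$
The points with $\ell(z)=j$ have total mass at most $C2^{jd}e^{-j^2}$. So $c_0$ can be chosen to make $\nu$ a probability measure.

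**Theorem 5.4.** *For every $\lambda>0$, the fixed reference $(\lambda,\nu)$ learns the jumps of every $Y\in\mathcal D$. In particular, $\kappa_J=\kappa_P=\infty$ and $q=\infty$.*

*Proof.* The support of $\nu$ is $\mathbb R^d$. Let $Z_1,\dots,Z_k$ be independent with law $\nu$, and let $z\in\mathbb D$. Each set $2^{-j}\mathbb Z^d$ is a group, so $Z_1+\dots+Z_k=z$ forces $\ell(Z_i)\ge\ell(z)$ for some $i$. Given the other summands, $Z_i$ must then take one prescribed value, whose mass is at most $c_0e^{-\ell(z)^2}$. Hence
$$\nu^{*k}(\{z\})\le k\,c_0e^{-\ell(z)^2}=k\,e^{|z|}\,\nu(\{z\}),$$
and Assumption 1 holds.

If $z\in\mathbb D$ and $|z|\le r\le1$, then $\ell(z)\ge\log_2(1/r)$. Therefore
$$\nu^{*k}(0<|z|\le r)\le Ck\sum_{j\ge\log_2(1/r)}2^{jd}e^{-j^2},$$
which is $O(r^\alpha)$ for every $\alpha$. Thus $D_k=\infty$ for all $k$, and Theorem 4.1 applies with $\kappa^*=\infty$. Finally, $q=\infty$ by Theorem 3.1. ∎

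Under this reference, two opposite jumps can cancel exactly, but this does not help the bridge to realize a large diffusive increment. Spikes come from near cancellations, and the weights $e^{-\ell^2}$ make these extremely rare.

## 6 Conclusion

We determined how far the jump part of the reference in [4] can be improved for the recovery of jumps at high frequency. At every finite entropy cost, the trade-off between phantom jumps and spikes is given by (3.1), and explicit references attain it. Among fixed references with an almost everywhere positive jump density, the tolerated variance ratio can be raised from $1+d/2$ to $2+d/2$, but only by giving up the convergence of the paths at high volatility. Tolerating every volatility requires an infinite cost, and a single atomic reference achieves it.

Our results are asymptotic and concern the exact bridge. They do not include the errors of the kernel estimators or of the Euler schemes. We have not treated the behavior exactly at the critical ratios, data with infinitely many jumps, or state-dependent references. The sharpness in Theorem 5.1 is obtained through $q_E$, and we do not know whether the factor $2$ in front of $q_V$ in the definition of the cost can be reduced.

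## Appendix A. Proof of Proposition 3.2

Let $v$ be the jump density and $\lambda$ the intensity. Write the density of $\bar Y_\Delta$ as $\bar f=e^{-\Delta}g_\Delta+\bar f_1$, where
$$\bar f_1=e^{-\Delta}\sum_{k\ge1}\frac{\Delta^k}{k!}\,g_{k+\Delta}\le\Delta\chi,\qquad\chi:=2^{d/2}\sum_{k\ge1}\frac{g_{2k}}{k!}.$$
The function $\chi$ is bounded, and $\int(1+|z|)^2\chi(z)\,dz<\infty$. Apply the log-sum inequality to this decomposition and to $f_\Delta=e^{-\lambda\Delta}g_\Delta+e^{-\lambda\Delta}J_\Delta$. This gives
$$V_N=N\,H(\bar f|f_\Delta)\le C+\int\chi\,\log_+(\Delta/J_\Delta).$$
We have $J_\Delta/\Delta\ge\lambda\,v*g_\Delta$, and $v*g_\Delta\to v>0$ almost everywhere. So $\log_+(\Delta/J_\Delta)/\log N\to0$ almost everywhere. It remains to dominate this ratio.

By Remark 4.1, $v*v$ is bounded below on $\{|z|\le2\}$. For $j\geq1$ and $|z|\le j+2$, the set $\{x:|x|\le j+1,\ |z-x|\le2\}$ contains a ball of radius $1/2$. By induction, there is a $c_1>0$ such that $v^{*2j}\ge c_1^j$ on $\{|z|\le j+1\}$ for all $j\geq1$. Taking $j=\lfloor|z|\rfloor+1$, we obtain
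$$J_\Delta(z)\ge c\,\frac{(\lambda\Delta)^{2j}}{(2j)!}\,c_1^j,\qquad\text{hence}\qquad\log_+\frac{\Delta}{J_\Delta(z)}\le C(1+|z|)^2\log N .$$
By dominated convergence, $V_N/\log N\to0$. Therefore $q=0$. ∎

## References

[1] A. Alouadi, G. Loeper, C. Marsala, O. Mazhar, and H. Pham. SBBTS: a unified Schrödinger–Bass framework for synthetic financial time series. arXiv:2604.07159, 2026.

[2] P. Billingsley. *Convergence of Probability Measures*. Wiley, second edition, 1999.

[3] G. Bocchi. Triangular-reference Schrödinger bridges for time series generation. arXiv:2605.27478, 2026.

[4] S. De Marco, H. Pham, and D. Zanni. Schrödinger bridges with jumps for time series generation. arXiv:2602.20011, 2026.

[5] J. E. Figueroa-López and C. Mancini. Optimum thresholding using mean and conditional mean squared error. *Journal of Econometrics*, 208:179–210, 2019.

[6] J. E. Figueroa-López and J. Nisen. Optimally thresholded realized power variations for Lévy jump diffusion models. *Stochastic Processes and their Applications*, 123:2648–2677, 2013.

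[7] J. E. Figueroa-López and P. Tankov. Small-time asymptotics of stopped Lévy bridges and simulation schemes with controlled bias. *Bernoulli*, 20(3):1126–1164, 2014.

[8] M. Hamdouche, P. Henry-Labordère, and H. Pham. Generative modeling for time series via Schrödinger bridge. arXiv:2304.05093, 2023.

[9] V. E. Johnson and D. Rossell. On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society, Series B*, 72:143–170, 2010.

[10] C. Mancini. Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics*, 36:270–296, 2009.

[11] O. Mazhar and H. Pham. Direct estimation of Schrödinger bridge time-series drifts: finite-sample, asymptotic, and adaptive guarantees. arXiv:2605.05432, 2026.

[12] O. Pfohl, H. Großmann, and T. Jahn. Which SDE does bridge matching learn from time series? arXiv:2612.17252, 2026.

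[13] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.
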